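\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}

\title{The Maximum Distance Transform for Convex Kernels in Fixed Dimension:
$O(N\log\log N)$ Worst-Case and $O(N)$ Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum distance transform of a function $I$ on a grid of $N$ points is
$D(x)=\max_p I(p)+K(p-x)$. Sahasrabudhe and Chandra compute it for a parabolic
kernel $K$ in $O(N^2)$ worst-case time and $O(N)$ average time, and treat higher
dimensions one axis at a time. We allow {\em any convex kernel}, separable or
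not, in any fixed dimension. With unit-cost exact real arithmetic, we compute the
exact transform deterministically in $O(N\log\log N)$ {\em worst-case} time. We
also give a randomized algorithm that is always correct and takes optimal $O(N)$
expected time on {\em every} input. Both algorithms rest on a duality between
the transform and the lower envelopes of $-I$ and $K$. We prove their
correctness, bound their runtimes, and apply them to farthest-point transforms
and to quadratic forms with cross terms.
\end{abstract}

\section{Introduction}
Distance transforms propagate scores over a grid, and they are a basic step in
image morphology and in inference for part-based models. Let
$G=\prod_{i=1}^d\{0,\dots,n_i-1\}$, with every $n_i\ge2$, be a grid of $N$
points. Let $I:G\to\R\cup\{-\infty\}$ take at least one finite value. The
{\em maximum distance transform} of $I$ is
\begin{equation}
D(x)=\max_{p\in G}\; I(p)+K(p-x)\,,\qquad x\in G\,.
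\label{eqn:dt}
\end{equation}
The best studied kernels have the form
\begin{equation}
K(z)=\sum_{i=1}^d \alpha_iz_i^2+\gamma_iz_i\,,\qquad \alpha_i>0\,.
\label{eqn:separable}
\end{equation}
Felzenszwalb and Huttenlocher~\citep{FH} compute the {\em minimum} transform for
these kernels in linear time. Sahasrabudhe and Chandra~\citep{SC} give an
algorithm for the maximum transform. On a $1D$ grid it takes $O(N^2)$ time in the
worst case, and $O(N)$ time on average if all its possible executions are taken
to be equally likely. We consider the following larger class of kernels.

\begin{defn}[Convex kernel]
A convex kernel is the restriction of a convex function to $G-G$. It is given as
a table of its fewer than $2^dN$ values.
\end{defn}

For Equation~\ref{eqn:separable}, a worst-case $O(N)$ bound already follows from
Lucet's linear-time Legendre transform~\citep{Lucet}. Matrix
searching~\citep{SMAWK} gives the same bound for any sum of one-variable convex
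functions. We claim nothing new for these separable kernels. Without
separability, the axes cannot be processed one after another. Matrix searching
between all pairs of parallel grid lines takes $O(N^{2-1/d})$ time on a cubical
grid, and power diagrams~\citep{Aur} handle planar quadratic forms in
$O(N\log N)$ time. Related convolutions have been studied for structured kernels
in one dimension~\citep{GSM} and for unstructured arrays in several~\citep{GJS}.
We know of no published near-linear bound for general convex kernels when
$d\ge2$.

We show that, for every fixed $d$ and every convex kernel,
Equation~\ref{eqn:dt} can be solved exactly in $O(N\log\log N)$ deterministic
worst-case time (Theorem~\ref{thm:worst}) and in $O(N)$ expected time
(Theorem~\ref{thm:expected}). The expectation is over the random choices of the
algorithm only. Exact arithmetic and comparisons on reals have unit cost, as do
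integer operations on $O(\log N)$-bit words. Hidden constants depend only on
$d$, and logarithms in bounds are read as at least $2$.

The deterministic algorithm adapts the hierarchies of Macbeath ellipsoids that
Arya, da Fonseca and Mount~\citep{AFM} build, by bootstrapping, for
approximation problems. We combine them with Lenstra's treatment of thin bodies
in a lattice~\citep{Lenstra}. Projected Macbeath regions also appear in recent
work of Chen, Mao and Zhang on integer programming~\citep{CMZ}. The randomized
algorithm is an incremental construction in the sense of Clarkson and
Shor~\citep{CS}.

Section~\ref{section:duality} establishes the duality.
Section~\ref{section:algorithm} presents the algorithms and proves their
correctness and runtimes. Section~\ref{section:applications} gives applications.

\section{Duality between the Maximum Transform and Lower Envelopes}
\label{section:duality}
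A {\em box} is a product of integer intervals. We write $\osc f=\max f-\min f$.

\begin{defn}[Minimal and exposed pairs]
An {\em instance} consists of a box $B$ and functions $f_1,f_2:B\to\R$. A pair
$(p_1,p_2)$ is {\em minimal} for a slope $s\in\R^d$ if $p_j$ minimizes
$f_j(p)-s\cdot p$ for $j=1,2$. It is {\em exposed} if it is the only minimal
pair for some slope.
\end{defn}

\begin{lmm}
Suppose that every side of $B$ has at least two points, and put
$M_0=1+2^dd!\,|B|(\osc f_1+\osc f_2)$. Every facet of the lower convex hull of
the points $(p_1+p_2,\,f_1(p_1)+f_2(p_2))$ has its slope in $(-M_0,M_0)^d$.
Every exposed pair is the only minimal pair on a nonempty open subset of this
cube.
\label{lmm:slopes}
\end{lmm}
\begin{proof}
The slope of a facet solves a nonsingular integer linear system, and Cramer's
rule gives the bound. A pair exposed by $s$ gives a vertex of the hull, so it is
minimal for the slope $s_0$ of some facet. It is then the only minimal pair at
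each point of the segment $(s_0,s]$, and hence near each such point.
\end{proof}

Given $I$ and $K$, take $B=G-G$, which contains $G$, and put
$M_1=2^dd!\,|B|\osc K+2|B|$. For $0<\varepsilon\le1$ let
$f_2(z)=K(z)+\varepsilon\|z\|_2^2$. Let $f_1=-I$ wherever $I$ is defined and
finite. On the rest of $B$, let $f_1$ be a constant exceeding all those values by
more than $2M_1\max_{z\in B}\|z\|_1$. The next lemma is a discrete form of the
optimality condition for a difference of convex functions~\citep{Toland}.

\begin{lmm}
If $x\in G$ and $p\in G$ maximizes $I(p)+f_2(p-x)$, then $(p,p-x)$ is exposed.
\label{lmm:duality}
\end{lmm}
\begin{proof}
Put $z=p-x$. Since $K$ is convex, $(z,K(z))$ lies on a facet of the lower hull
of the graph of $K$. Let $s_0$ be its slope and let $s=s_0+2\varepsilon z$. Then
$z$ is the only minimizer of $f_2(z')-s\cdot z'$, and $\|s\|_\infty\le M_1$ by
Cramer's rule. For $q\ne p$ with $I(q)$ finite,
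\[
I(p)+f_2(z)\ \ge\ I(q)+f_2(q-x)\ >\ I(q)+f_2(z)+s\cdot(q-p)\,.
\]
Thus $f_1(p)-s\cdot p<f_1(q)-s\cdot q$. The choice of the constant gives the same
inequality for the remaining $q\in B$.
\end{proof}

For small $\varepsilon$, every maximizer in Lemma~\ref{lmm:duality} is a
maximizer in Equation~\ref{eqn:dt}. It therefore suffices to produce a short
list that contains all exposed pairs. For each listed pair $(p,z)$ with $p\in G$
and $p-z\in G$, we offer the value $I(p)+K(z)$ to the point $p-z$. The best offer
at $x$ is $D(x)$.

We do not need to know how small $\varepsilon$ must be. Our algorithms, including
the cited subroutines, use the values of $f_1$ and $f_2$ only by forming affine
combinations with rational coefficients and testing their signs. In particular,
the normals of all our hyperplanes are rational, and only their offsets involve
these values. We can thus compute with expressions $a+b\varepsilon$, compared
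lexicographically, at a constant factor in time.

\section{Algorithm}
\label{section:algorithm}
From now on we work with an arbitrary instance, and we write
$B=\prod_i\{0,\dots,n_i-1\}$ and $N=|B|$. Let $u_j$ be the lower convex envelope
of $f_j$ on $\conv B$. On $\Omega=2\conv B$ define the convex function
\[
u(y)=\min\{u_1(y_1)+u_2(y_2): y_1+y_2=y\}\,.
\]
Its graph is the lower hull of Lemma~\ref{lmm:slopes}.

\begin{defn}[Section]
A section of slope $s$ is a set $\{y\in\Omega: u(y)\le s\cdot y+t\}$, where
$t\in\R$.
\end{defn}

A small section of slope $s$ confines the minimal pairs of $s$. We shall
represent the sections of volume about $k$ by $O(N/k)$ ellipsoids. This
representation lets us evaluate $u$ quickly enough to construct, in $O(N)$ time,
the representation for volume $k^{1-\delta}$. After $O(\log\log N)$ such phases,
$k$ is polylogarithmic. Ellipsoids that become thin relative to the lattice are
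passed to dimension $d-1$.

We use the constants
\[
\kappa=3(d+1)^3(3\cdot2^dd!+1),\qquad \mu=3\kappa^d(\kappa+1)^d,\qquad
\lambda=1+\kappa\mu,
\]
\[
\beta=2^{d^2},\qquad \eta=1/(30\beta\kappa^{2d}\lambda^d)\,.
\]
All ellipsoids are full-dimensional and centred at the origin. Two ellipsoids
satisfy
\begin{equation}
E\subseteq aE'\ \text{ and }\ \vol E'\le b\vol E
\quad\Longrightarrow\quad E'\subseteq ba^{d-1}E\,.
\label{eqn:ell}
\end{equation}
Indeed, if $E$ is the unit ball, then the semi-axes of $E'$ are at least $1/a$
and their product is at most $b$.

\subsection{Intersection of two sections}
\begin{defn}[Frame]
A frame is a pair $(y,E)$ of a point $y\in\Z^d$ and an ellipsoid $E$. A section
$S$ {\em fits} the frame if $y+2E\subseteq S\subseteq y+\kappa E$.
\end{defn}

The following is a version of the classical overlap property of Macbeath
regions~\citep{ELR}.

\begin{lmm}
Let $S$ fit $(y,E)$ and let $S'$ fit $(y',E')$. If $y+E$ meets $y'+E'$ and
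$\vol E'\le3\kappa^d\vol E$, then $E'\subseteq\mu E$.
\label{lmm:overlap}
\end{lmm}
\begin{proof}
Let $x$ be a common point. Then $x+E\subseteq S\subseteq x+(\kappa+1)E$, and
likewise for $S'$ and $E'$. Write $S=\{u\le\ell\}$ and $S'=\{u\le\ell'\}$ with
$\ell,\ell'$ affine. Suppose that $\ell(x)\le\ell'(x)$. For $v\in E$,
\[
u(x+v)+u(x-v)\le2\ell(x)\le\ell'(x+v)+\ell'(x-v)\,.
\]
Hence one of $x\pm v$ lies in $S'$. This shows $E\subseteq(\kappa+1)E'$, and
Equation~\ref{eqn:ell} finishes this case. If $\ell'(x)\le\ell(x)$, the same
argument gives $E'\subseteq(\kappa+1)E$ directly.
\end{proof}

\begin{lmm}
Let $S$ and $S'$ be intersecting sections of slopes $s$ and $s'$. If $(p_1,p_2)$
is minimal for $s$ and $(p_1',p_2')$ is minimal for $s'$, then
$p_j-p_j'\in S-S'$ for $j=1,2$.
\label{lmm:pairs}
\end{lmm}
\begin{proof}
Take $x\in S\cap S'$ and write $x=x_1+x_2$ with $u(x)=u_1(x_1)+u_2(x_2)$. The
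point $p_1$ minimizes $u_1(y)-s\cdot y$, so $p_1+x_2\in S$. Likewise
$p_1'+x_2\in S'$. Subtracting proves the case $j=1$, and the other case is
symmetric.
\end{proof}

\subsection{Ellipsoids and grids}
Our ellipsoids are images of the unit ball under rational matrices with
$O(\log N)$-bit entries. Let $\|\cdot\|_E$ be the norm with unit ball $E$. In
$\log^{O(1)}N$ time, the LLL algorithm~\citep{LLL} finds a basis
$b_1,\dots,b_d$ of $\Z^d$ whose orthogonality defect in this norm is at most
$2^{d(d-1)/4}$. By Cramer's rule and Hadamard's inequality,
\begin{equation}
|\xi_i|\,\|b_i\|_E\le\beta\,\Big\|\sum_j\xi_jb_j\Big\|_E
\qquad\text{for all }\xi\in\R^d\text{ and all }i\,.
\label{eqn:lll}
\end{equation}
Put $h(E)=d\max_i\|b_i\|_E$. For $a\ge1$ put
\[
\Pi_a(E)=\Big\{\sum_i\xi_ib_i: |\xi_i|\le L_i\Big\}\,,\qquad
L_i=\big\lceil\beta a/\|b_i\|_E\big\rceil\,.
\]

\begin{lmm}
(a) If $E\subseteq cE'$, then $h(E')\le\beta c\,h(E)$.
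(b) If $h(E)\le1$, then every translate of $E$ contains a point of $\Z^d$, and
$aE\subseteq\Pi_a(E)\subseteq2d\beta aE$. Moreover $\Pi_a(E)$ contains
$O(a^d\vol E)$ lattice points, and $\min_iL_i=\lceil d\beta a/h(E)\rceil$.
\label{lmm:lattice}
\end{lmm}
\begin{proof}
(a) Each vector $b_i'$ of the basis for $E'$ has a nonzero integer coefficient
in the expansion of some $b_j$. Equation~\ref{eqn:lll} gives
$\|b_i'\|_{E'}\le\beta\|b_j\|_{E'}\le\beta c\|b_j\|_E$.

(b) Rounding the coordinates of the centre in the basis $(b_i)$ gives the
lattice point. The inclusions follow from Equation~\ref{eqn:lll} and from
$L_i\|b_i\|_E\le2\beta a$. The number of lattice points is
$\prod_i(2L_i+1)\le(3/2)^d\vol\Pi_a(E)$. The last claim is immediate.
\end{proof}

Next we recover the shape of a convex set from samples. Given a parallelepiped
$Q$ and a number $k'>0$, put $r=\lceil d\vol Q/k'\rceil$. Divide each side of $Q$
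into $r$ equal parts. Let $\Gamma$ be the set of centres of the $r^d$ resulting
pieces, and let $\omega=\vol Q/r^d$. Note that $\omega\le k'$.

\begin{lmm}
Let $C\subseteq Q$ be compact and convex, let $J=C\cap\Gamma$, and let
$w=|J|\omega$. Then $|\vol C-w|\le k'$. If $w\ge2k'$, we can compute from $J$
alone, in $r^{O(1)}$ time, a point $g$ and an ellipsoid $E$ with
\[
g+3E\subseteq\conv J\subseteq C\subseteq g+(\kappa-1)E
\qquad\text{and}\qquad \frac{w}{2\kappa^d}\le\vol E\le\frac{3w}2\,.
\]
\label{lmm:sample}
\end{lmm}
\begin{proof}
Map $Q$ affinely to $[0,r]^d$. Replace Lebesgue measure by counting measure on
the half-integers, one coordinate at a time. A line meets $C$ in an interval, so
each replacement changes the measure of $C$ by at most $r^{d-1}$. Hence
$|\vol C-w|\le dr^{d-1}\omega\le k'$.

The same bound applies to $\conv J$. If $w\ge2k'$, both volumes therefore lie in
$[w/2,3w/2]$. Find a simplex $\Delta$ of maximum volume with vertices
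$v_0,\dots,v_d\in J$, and let $V$ have columns $v_i-v_0$. Replacing $v_i$ by
$v_0+V\xi$ multiplies the volume of $\Delta$ by $|\xi_i|$. Thus $|\xi_i|\le1$ on
$J$, which gives $\vol C\le3\vol\conv J\le3\cdot2^dd!\vol\Delta$. It follows that
$|\xi_i|\le3\cdot2^dd!$ on $C$. Let $g$ be the centroid of $\Delta$, and let $E$
be the image under $V$ of the ball of radius $1/(3(d+1)^2)$. Then
$g+3E\subseteq\Delta$ and $C\subseteq g+(\kappa-1)E$. The bounds on $\vol E$
follow from these inclusions.
\end{proof}

\subsection{Lower Envelope}
A {\em sign test} asks for the sign of an affine function of the slope $s$. An
{\em oracle} is a procedure that returns a minimal pair for every $s$ in
$\mathcal C=[-M_0,M_0]^d$ and reads $s$ only through $O(\log N)$ rounds of sign
tests. The tests of one round depend only on the outcomes of earlier rounds.

We evaluate $u$ by multidimensional parametric search, as in~\citep{Mat}, and
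include a proof. We use Megiddo's theorem~\citep{Megiddo}: in fixed dimension,
the position of an unknown point relative to $m$ hyperplanes can be found in
$O(m)$ time by asking for its position relative to $O(\log m)$ adaptively chosen
hyperplanes.

\begin{lmm}
Given an oracle with runtime $T\le N^{O(1)}$, we can evaluate $u$ at any point
$y\in\Omega$ in $T\log^{O(1)}N$ time.
\label{lmm:lp}
\end{lmm}
\begin{proof}
By Lemma~\ref{lmm:slopes}, $u(y)$ is the maximum of $t+s\cdot y$ over
$s\in\mathcal C$ and $t\in\R$, subject to the constraints
$t+s\cdot(p_1+p_2)\le f_1(p_1)+f_2(p_2)$. Call $(s,t)$ feasible if it satisfies
all these constraints. One oracle call tests feasibility. Order the points
$(s,t)$ lexicographically by $(t+s\cdot y,s_1,\dots,s_d)$. For a nonempty set $A$
of constraints and a flat $F$ meeting $\mathcal C$, let $\mathrm{opt}(A,F)$ be
the greatest point that satisfies $A$ and has $s\in F\cap\mathcal C$. We
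construct, recursively in $\dim F$, a set $A_F$ for which $\mathrm{opt}(A_F,F)$
is feasible. The case $F=\R^d$ gives $u(y)$.

If $F$ is a point, one oracle call suffices. Otherwise let $A$ initially hold
any one constraint, and maintain $\zeta=\mathrm{opt}(A,F)$. Return $A$ as soon as
$\zeta$ is feasible. Simulate the oracle on an unknown slope in $F$. Tests that
are constant on $F$ are answered directly, and the other tests of each round go
to Megiddo's search. When the search asks about a hyperplane $H$ of $F$, add
$A_H$ to $A$ if $H$ meets $\mathcal C$. Then answer with the side of $H$ on which
the slope of $\zeta$ lies. When the simulation returns a pair, add its constraint
to $A$.

We claim that each answer is a strict side and remains true for every later
infeasible value $\zeta'$ of $\zeta$. This is clear if $H$ misses $\mathcal C$.
Otherwise $\mathrm{opt}(A_H,H)$ is feasible, so $\zeta$ and $\zeta'$ are both
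strictly greater than it. Every point of the segment $[\zeta,\zeta']$ is then
strictly greater too, and satisfies $A_H$. No such point can have its slope in
$H$, which proves the claim.

If the final $\zeta$ were infeasible, the simulation would thus be the true run
of the oracle at its slope. But $\zeta$ satisfies the constraint of the returned
minimal pair, so it would be feasible after all.

Each call makes $O(\log^2N)$ recursive calls and oracle calls, and the depth is
$d$. All the sets $A$ have polylogarithmic size, so $\mathrm{opt}(A,F)$ can be
found by enumerating vertices.
\end{proof}

\subsection{Algorithm}
\label{section:main}
The algorithm takes an instance and a bound $M$. A statement holds for
{\em generic} slopes if it holds for all $s\in(-M,M)^d$ outside finitely many
hyperplanes. A generic slope has exactly one minimal pair. We need three data
structures.
\begin{enumerate}
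\item A {\em window} consists of points $a_1,a_2\in\Z^d$, an integer $d\times d'$
matrix $U$ of rank $d'$, and a box $B'\subset\Z^{d'}$. Its size is $|B'|$. It
{\em contains} $(p_1,p_2)$ if $p_j\in a_j+UB'$ for $j=1,2$.
\item A {\em cover} is a family of windows together with a {\em locator}. The
locator reads a slope only through sign tests and returns $O(1)$ of the windows.
For a generic slope, one of them must contain the minimal pair.
\item Two arrays of {\em marks}, called thin and wide, are indexed by
$\Omega\cap\Z^d$. A mark is a pointer to a frame.
\end{enumerate}

\textbf{Refining a window.} A window induces the instance
$f_j'(\xi)=f_j(a_j+U\xi)$ on $B'$. Where $a_j+U\xi\notin B$, we use the value
$1+\max f_j+2MR$, where $R$ bounds the $\ell_1$ norms of the points of the
window. If the window contains the only minimal pair of $s\in(-M,M)^d$, then the
coordinates of that pair form the only minimal pair of $U^\top s$ in the induced
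instance. The map $U^\top$ is onto, so hyperplanes pull back to hyperplanes. We
may therefore replace a window of a cover by a cover of its induced instance,
with the bound $1+M\sum|U_{il}|$.

\textbf{Finishing a window.} The algorithm is recursive in $d$, and the case
$d=0$ is trivial. Suppose that one side of a window has $O(1)$ points. Fixing
that coordinate of $p_1$ and of $p_2$ in all possible ways splits the window into
$O(1)$ windows of dimension $d-1$. We {\em finish} the window by refining each
of these recursively.

\textbf{Initialisation.} If some $n_i\le1+2d\beta/\eta$, we finish the window $B$
and stop. Otherwise we increase $M$, if necessary, so that $M>M_0$. We set
$k=\vol\Omega$ and begin with one {\em active} frame, the root, whose window is
$B$. Its point is the centre of $\Omega$, and its ellipsoid is axis-parallel with
semi-axes $(n_i-1)/2$.

\textbf{Proposals.} A phase replaces $k$ by $k'=\lceil k^{1-\delta}\rceil$, and
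phases are run while $k>k_*$. We choose $\delta$ and $k_*$ in
Section~\ref{section:runtime}, in such a way that $k\ge6k'$. For an active frame
$(y,E)$, put $Q=y+\Pi_{\kappa\lambda}(E)$ and form $\Gamma$ and $\omega$ as in
Lemma~\ref{lmm:sample}. The hyperplanes
\begin{equation}
u(x)-s\cdot x=u(x')-s\cdot x'\,,\qquad x,x'\in\Gamma\cap\Omega\,,\ x\ne x'\,,
\label{eqn:arr}
\end{equation}
cut $(-M,M)^d$ into open {\em cells}. Within a cell, the order of
$\Gamma\cap\Omega$ by increasing $u(x)-s\cdot x$ does not depend on $s$. Let
$J_m$ consist of the first $m$ points. Let $S_m(s)$ be the smallest section of
slope $s$ that contains $J_m$, so that $S_m(s)\cap\Gamma=J_m$.

Call $m$ {\em eligible} if $2k'\le m\omega\le k/2$ and
$J_m\subseteq y+\lambda E$. For such $m$, Lemma~\ref{lmm:sample} with
$C=S_m(s)\cap Q$ gives $g_m$ and $E_m$, which depend only on the cell. Take the
least eligible $m$ with $h(E_m)\le1$, if there is one. The cell then
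{\em proposes} the frame $(y',E_m)$, where $y'$ is a lattice point of $g_m+E_m$.
The {\em weight} of the proposal is $m\omega$, and its {\em witness} is any slope
in the cell. The proposal is {\em thin} if $h(E_m)>\eta$ and {\em wide}
otherwise.

\begin{algorithm}[ht]
\caption{Function buildCover (after initialisation)}
\label{alg:cover}
\begin{algorithmic}[1]
\While{$k>k_*$}
 \State $k'\gets\lceil k^{1-\delta}\rceil$; erase the wide marks
 \State build an oracle from the current cover \label{line:oracle}
 \For{each active frame}
  \State evaluate $u$ on $\Gamma\cap\Omega$; compute the cells and their proposals
 \EndFor
 \For{each proposal $(y',E')$, in order of decreasing weight}
  \If{$y'$ is marked in the array of the proposal's type}
   \State link its cell to the frame named by the mark
  \Else
   \State {\em accept} $(y',E')$ and link its cell to it
   \State in that array, mark each lattice point of $y'+E'$ with $(y',E')$
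   \State $(a_1,a_2)\gets$ a minimal pair for the witness
   \State give the frame the window $a_j+(\Pi_{2\lambda}(E')\cap\Z^d)$, $j=1,2$
   \If{the frame is thin} finish its window \EndIf
  \EndIf
 \EndFor
 \State active frames $\gets$ the wide frames accepted in this phase; $k\gets k'$
\EndWhile
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cover} gives the pseudo-code. The thin marks are never
erased. By Lemma~\ref{lmm:lattice}(b), the window of a thin frame has a side
with $O(1)$ points, so it can be finished. The current cover consists of the
windows of the active frames and the windows produced by finishing. Its locator
starts at the root and repeatedly follows the link of the cell containing $s$. At
an active frame it returns the window. At a thin frame it calls the $O(1)$
locators that were built recursively.

We now prove correctness. Every active frame will satisfy
\begin{equation}
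h(E)\le\eta\qquad\text{and}\qquad k/\kappa^d\le\vol E\le5k\,.
\label{eqn:inv}
\end{equation}

\begin{lmm}
Consider a cell of an active frame $(y,E)$ that satisfies
Equation~\ref{eqn:inv}.
\begin{enumerate}
\item[(a)] If the cell proposes $(y',E_m)$, then $S_m(s)$ fits this frame and has
volume at least $k'$ for every $s$ in the cell.
\item[(b)] A wide proposal satisfies Equation~\ref{eqn:inv} with $k'$ in place of
$k$.
\item[(c)] If some slope in the cell has a section $S\subseteq y+\lambda E$ with
$\vol S\ge k$, then the cell makes a proposal.
\end{enumerate}
\label{lmm:proposal}
\end{lmm}
\begin{proof}
For eligible $m$ we have $g_m+3E_m\subseteq\conv J_m\subseteq y+\lambda E$.
Hence $g_m\in y+\lambda E$ and $3E_m\subseteq\lambda E$.

(a) It follows that $S_m(s)\cap Q\subseteq y+\lambda(1+(\kappa-1)/3)E$, which
lies in the interior of $Q$. The convex set $S_m(s)$ thus meets $Q$ but not its
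boundary, so $S_m(s)\subseteq Q$. Lemma~\ref{lmm:sample} and $y'\in g_m+E_m$ now
give both claims.

(b) Suppose that $m-1$ is eligible too, so that $h(E_{m-1})>1$.
Lemma~\ref{lmm:sample} and $J_{m-1}\subset J_m$ give
$E_{m-1}\subseteq\kappa E_m$ and $\vol E_m\le6\kappa^d\vol E_{m-1}$. By
Equation~\ref{eqn:ell}, $E_m\subseteq6\kappa^{2d-1}E_{m-1}$.
Lemma~\ref{lmm:lattice}(a) then gives $1<6\beta\kappa^{2d-1}h(E_m)$, so the
proposal is thin. A wide proposal therefore has $(m-1)\omega<2k'$. Its weight
lies in $[2k',3k']$, and Lemma~\ref{lmm:sample} bounds its volume as required.

(c) The set $S\cap\Gamma$ is a prefix of the order, and
$|S\cap\Gamma|\,\omega\ge k-k'>k/2$. Let $m$ be the largest integer with
$m\omega\le k/2$. Then $J_m\subseteq S$ and $m\omega\ge k/2-k'\ge k/3\ge2k'$, so
$m$ is eligible. We have $E_m\subseteq\lambda E$ and
$\vol E\le5k\le30\kappa^d\vol E_m$. Equation~\ref{eqn:ell} and
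Lemma~\ref{lmm:lattice}(a) give $h(E_m)\le30\beta\kappa^d\lambda^{d-1}\eta\le1$.
\end{proof}

Proposals are processed in order of non-increasing weight throughout the run,
since the weights of one phase are at least $2k'$ and those of the next are at
most $k'/2$. By Lemma~\ref{lmm:sample}, the volume condition of
Lemma~\ref{lmm:overlap} thus holds whenever $(y',E')$ is processed after
$(y,E)$.

\begin{thm}
At the start and after every phase, the windows and the locator of
Algorithm~\ref{alg:cover} form a cover.
\label{thm:correct}
\end{thm}
\begin{proof}
Assume the theorem in dimension $d-1$. We show by induction on the phases that
Equation~\ref{eqn:inv} holds, and that a generic slope $s$ is led to a thin or
active frame whose window contains its minimal pair. If this frame $(y,E)$ is
active, we also show that $s$ has a section of volume at least $k$ inside
$y+\lambda E$.

\textbf{Base case.} The set $\Omega$ is a section of every slope, and it fits the
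root. Each unit coordinate vector has norm at most $\eta/(d\beta)$ for the root
ellipsoid. The argument of Lemma~\ref{lmm:lattice}(a) gives $h(E)\le\eta$.

\textbf{Inductive step.} Lemma~\ref{lmm:proposal}(b) preserves
Equation~\ref{eqn:inv}. A generic slope $s$ that is led to an active frame lies
in one of its cells. By parts (c) and (a) of that lemma, the cell proposes a
frame $(y',E')$, and a section $S$ of slope $s$ with $\vol S\ge k'$ fits it. Let
the cell be linked to $(y'',E'')$. Some section $S''$ whose slope is the witness
of this frame fits it.

We have $y'\in y''+E''\subseteq S''$, so $S$ meets $S''$. By
Lemma~\ref{lmm:overlap}, $E'\subseteq\mu E''$, and hence
$S\subseteq y''+\lambda E''$. By Lemma~\ref{lmm:pairs}, the minimal pair of $s$
satisfies $p_j-a_j\in S-S''\subseteq2\lambda E''$. It is therefore contained in
the window of $(y'',E'')$.
\end{proof}

\subsection{Runtime Complexity Analysis}
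\label{section:runtime}
The marks keep the total size of the cover from growing with the number of
phases.

\begin{lmm}
The wide frames accepted in any one phase have $\sum\vol E=O(N)$. So do the thin
frames accepted in all phases together.
\label{lmm:packing}
\end{lmm}
\begin{proof}
In either family the sets $y+E/(\mu+1)$ lie in $\Omega$, and it suffices to show
that they are disjoint. Suppose that those of $(y,E)$ and of a later frame
$(y',E')$ meet. Lemma~\ref{lmm:overlap} gives $E'\subseteq\mu E$, so
$y'-y\in(E+E')/(\mu+1)\subseteq E$. Then $y'$ was already marked, and $(y',E')$
would not have been accepted.
\end{proof}

\begin{lmm}
There is a constant $c_d$ such that the algorithm of Section~\ref{section:main}
runs in $O(N\log\log N)$ time and returns windows of size $O(\log^{c_d}N)$ each
and of total size $O(N)$. Its locator takes $O(\log N)$ time.
\label{lmm:cover}
\end{lmm}
\begin{proof}
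We use induction on $d$. By Lemmas~\ref{lmm:lattice}(b) and~\ref{lmm:packing},
the windows of thin frames have total size $O(N)$. Finishing them, or finishing
$B$ itself, thus takes $O(N\log\log N)$ time in all. It produces windows of total
size $O(N)$, each of size $O(\log^{c_{d-1}}N)$. In any phase there are $O(N/k)$
active frames, and their windows have size $O(k)$.

\textbf{The locator.} We have $\vol Q=O(k)$, so $r=O(k^\delta)$. Dobkin and
Lipton~\citep{DL} show that $m$ hyperplanes in fixed dimension can be
preprocessed in $m^{O(1)}$ time so that the cell of a point is found by sign
tests in $O(\log m)$ time. We apply this to Equation~\ref{eqn:arr}. Following a
link then takes $O(\log k)$ time. The numbers $\log k$ decrease geometrically
from phase to phase. Hence there are $O(\log\log N)$ phases, and the locator
takes $O(\log N)$ time.

\textbf{The oracle} (line~\ref{line:oracle}). Split the box of each active window
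into $O(k^{1-1/d})$ lines parallel to its longest side. On each line and for each
$j$, compute the lower hull of $f_j$ on the points that belong to $B$. The points
of a line are already sorted, so this takes $O(N)$ time in all. Given $s$, run
the locator. If it returns an active window, binary search gives the minimizer of
$f_j(p)-s\cdot p$ on each line. If it returns finished windows, take all their
points in $B$. A tournament then selects the minimizers. This uses $O(\log N)$
rounds and $k^{1-1/d}\log^{O(1)}N$ time.

A test that vanishes at $s$ is answered as at $s+(\tau,\tau^2,\dots,\tau^d)$ for
infinitesimal $\tau>0$, by inspecting its coefficients. The perturbed slope is
generic, and by continuity its minimal pair is minimal for $s$. So the procedure
is correct for every $s\in(-M,M)^d$.

\textbf{One phase.} Each $Q$ has integer vertices of magnitude $O(N)$, and
$\Gamma\subset\frac1r\Z^d$. All ellipsoids thus have $O(\log N)$-bit
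descriptions. An active frame requires at most $r^d$ evaluations of $u$ by
Lemma~\ref{lmm:lp}, and it has $r^{O(1)}$ cells. A cell requires
$r^{O(1)}\log^{O(1)}N$ time, including its share of the sorting, and at most one
oracle call. The cost per active frame is therefore $O(r^ak^{1-1/d}\log^bN)$ for
positive integers $a,b$ that depend only on $d$.

Choose $\delta=1/(2ad)$ and $k_*=C\log^{2db}N$, with $C$ so large that $k>k_*$
implies $6k'\le k^{1-\delta/2}$. All active frames together then cost
\[
O\big(Nk^{-1/(2d)}\log^bN\big)=O(N)\,.
\]
Marking the lattice points of $y'+E'$ takes $O(\vol E')$ time, by enumerating
$\Pi_1(E')$. By Lemma~\ref{lmm:packing} this is also $O(N)$ per phase. At the
end, the active windows have size $O(k_*)$.
\end{proof}

\begin{thm}
For every fixed $d$ and every convex kernel, the maximum distance transform, with
a maximizer at every grid point, can be computed deterministically in
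$O(N\log\log N)$ worst-case time.
\label{thm:worst}
\end{thm}
\begin{proof}
Build a cover of the instance of Section~\ref{section:duality}, with $M>M_0$.
Refine all its windows by the same algorithm, and then refine all the resulting
windows once more. By Lemma~\ref{lmm:cover} this takes $O(N\log\log N)$ time. It
leaves windows of total size $O(N)$, each of size $(\log\log\log N)^{O(1)}$.
Together they contain $N(\log\log\log N)^{O(1)}=O(N\log\log N)$ pairs, which we
list. By Lemma~\ref{lmm:slopes}, every exposed pair is the minimal pair of a
generic slope, so it is on the list. Section~\ref{section:duality} turns the list
into the transform.
\end{proof}

\subsection{Linear Expected Time}
With random choices we can list the exposed pairs in linear time. Assume that all
$n_i\ge2$, as is the case in Section~\ref{section:duality}. We use the Cayley
embedding~\citep{HRS}. Put $e=d+1$ and $P=B\times\{0,1\}\subset\Z^e$, with heights
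$f(p,0)=f_1(p)$ and $f(p,1)=f_2(p)$. For an exposed pair, some affine function
equals $f$ at $(p_1,0)$ and $(p_2,1)$ and is smaller than $f$ elsewhere on $P$.
This property survives small changes of the heights. We may therefore raise the
$i$-th point by $\tau^i$, for an infinitesimal $\tau\ll\varepsilon$~\citep{EM}.

A {\em simplex} $\sigma$ is a set of $e+1$ affinely independent points of $P$, and
a {\em ridge} is a set of $e$ of its vertices. Let $\ell_\sigma$ be the affine
function that equals $f$ on $\sigma$. After the perturbation it equals $f$ at no
other point of $P$. A point $q\in P$ is a {\em conflict} of $\sigma$ if
$f(q)<\ell_\sigma(q)$. This can be tested in constant time.

Let $R\subseteq P$ contain the corners of $P$. The simplices in $R$ with no
conflict in $R$ form a triangulation $\mathcal T(R)$ of $\conv P$, the projection
of the lower hull. Every exposed pair is an edge of $\mathcal T(P)$. Let
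$V_\sigma$ be the matrix of the edges of $\sigma$ at one vertex $v_\sigma$. Over
any triangulation, the positive integers $|\det V_\sigma|$ sum to
$W=e!\vol\conv P=\Theta(N)$. In particular $\mathcal T(P)$ has $O(N)$ edges.

\begin{lmm}
For $1\le i\le e+1$, there are $O(N(j+1)^{i-1})$ simplices that have at most $j$
conflicts and exactly $i$ vertices other than corners of $P$.
\label{lmm:count}
\end{lmm}
\begin{proof}
Put $m=j+e+1$. Call a set {\em low} if it lies in a set
$\{q\in P:f(q)\le\ell(q)\}$ of at most $m$ points, with $\ell$ affine. The
non-corner vertices of each simplex in question form a low set. There are $O(N)$
possible sums of $i$ points and $O(1)$ choices of corners. It thus suffices to
show that at most $m^{i-1}$ low sets of size $i$ have a given sum $y$.

This is clear for $i=1$. For $i>1$, let $X$ be such a set of greatest total
height, and let $\ell$ show that it is low. Every such set $X'$ satisfies
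$\sum_{X'}(f-\ell)\le\sum_X(f-\ell)\le0$. So $X'$ contains one of the at most $m$
points $q$ with $f(q)\le\ell(q)$. The set $X'\setminus\{q\}$ is low and has sum
$y-q$, and induction on $i$ finishes the proof.
\end{proof}

\textbf{Inserting a point.} We use the standard update of a convex
hull~\citep{CS}. The simplices of $\mathcal T(R)$ in conflict with $q$ are
connected through ridges. If there are any, they include every simplex whose
convex hull contains $q$. We delete them, and join $q$ to each boundary ridge of
the deleted region whose affine hull misses $q$. Adjacencies are kept in a hash
table of ridges. Given a simplex that contains $q$, the expected time is
proportional to one plus the number of simplices deleted and created.

\textbf{Drawing a point.} We avoid point location by drawing a point together with
its simplex. Let $c$ be the centre of $\conv P$. The {\em owner} of $q\in P$ is
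the unique simplex of the current triangulation whose interior contains
$q+\theta(c-q)+(\theta^2,\dots,\theta^{e+1})$ for infinitesimal $\theta>0$.
Ownership can be tested in constant time.

A {\em trial} chooses a current simplex $\sigma$ with probability
$|\det V_\sigma|/W$. It then chooses a uniform integer vector modulo
$2|\det V_\sigma|$, and reduces it modulo the lattice $2V_\sigma\Z^e$ to a point
$q\in v_\sigma+V_\sigma[0,2)^e$. The point $q$ is uniform among the
$2^e|\det V_\sigma|$ lattice points of this parallelepiped, which contains
$\conv\sigma$. The trial outputs $q$ if $q\in P$ and $\sigma$ owns it, and
outputs nothing otherwise. Whatever the past, each point of $P$ is thus output
with the same probability $\rho=1/(2^eW)$.

A trial takes constant expected time. Here we use the fact that, after $O(N)$
preprocessing, $O(N)$ polynomially bounded integer weights can be updated, and an
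index sampled in proportion to its weight, in constant expected
time~\citep{HMM,MVN}.

\begin{thm}
For every fixed $d$ and every convex kernel, a randomized algorithm that is
always correct computes the maximum distance transform, with a maximizer at every
grid point, in $O(N)$ expected time on every input.
\label{thm:expected}
\end{thm}
\begin{proof}
By Section~\ref{section:duality} it suffices to construct $\mathcal T(P)$. We do so
in two stages.

\textbf{First stage.} Start with the corners. Run $N$ trials, and insert each
point as it is output. Consider a simplex with $i\ge1$ non-corner vertices and
$j$ conflicts. It is created only if all those vertices are drawn before any
conflict, which has probability at most $\binom{i+j}{i}^{-1}$. By
Lemma~\ref{lmm:count}, the simplices with $2^t\le j+1<2^{t+1}$ contribute
$O(N2^{-t})$ to the expected number created. The stage therefore takes $O(N)$
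expected time.

\textbf{Second stage.} Find the owner of every point by enumerating the group
$\Z^e/2V_\sigma\Z^e$ of each current simplex. A graph search with the unit
vectors as generators and a hash table does this in $O(W)$ expected time in all.
Searching from the owner of each point then gives all conflicts. Insert the
remaining points in any order, and maintain the conflicts in lists for both
points and simplices.

Suppose that a new simplex is built on a ridge between a deleted simplex $\sigma$
and a surviving simplex $\sigma'$. Its affine function is a convex combination of
$\ell_\sigma$ and $\ell_{\sigma'}$, so its conflicts are found by scanning their
two lists. If the ridge is on the boundary of $\conv P$, its affine function is
at most $\ell_\sigma$ on $P$, and the list of $\sigma$ suffices. Apart from $O(N)$,
the work can thus be charged to simplices and to adjacent pairs of simplices that
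are present during this stage. Each is charged $O(j+1)$ in all, where $j$ is its
number of conflicts, or the larger of the two numbers for a pair.

There are $O(N(j+1)^e)$ simplices with at most $j$ conflicts. The simplices on a
given side of a given ridge are linearly ordered, and each has the extra vertices
of all earlier ones as conflicts. At most $j+1$ of them have at most $j$
conflicts, so there are $O(N(j+1)^{e+1})$ pairs to consider. A simplex with $j$
conflicts can be present only if the first stage drew none of them. This has
probability at most $\exp(-j\rho N)$, and $\rho N=\Theta(1)$. The expected work is
therefore
\[
O(N)\sum_{j\ge0}(j+1)^{e+2}\exp(-j\rho N)=O(N)\,.\qedhere
\]
\end{proof}

This bound is optimal, since there are $N$ outputs. Running the algorithms of
Theorems~\ref{thm:worst} and~\ref{thm:expected} in alternation, until one of them
stops, achieves both bounds at once.

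\section{Applications}
\label{section:applications}
Let $I$ be $0$ on a nonempty set of grid points and $-\infty$ elsewhere, and let
$K$ be a norm that can be evaluated in constant time. Then $D$ is the
farthest-point transform of the set, and both theorems apply.

Consider next $K(z)=z^\top Az+b\cdot z$ with $A$ symmetric, and let $I$ be finite.
Both theorems apply when $A$ is positive semidefinite, which allows a full
covariance matrix in the deformation term of a part-based model. Put
$\bar x=(n_i-1-x_i)_i$. The sum
\[
(p-x)^\top A(p-x)+(p-\bar x)^\top A(p-\bar x)
\]
is a function of $p$ plus a function of $x$. Reflecting the output grid therefore
reverses the sign of $A$. Hence both bounds hold for the minimum and the maximum
transform whenever $A$ is semidefinite, of either sign.

For indefinite $A$ we obtain a weaker bound. Put
$f_1(p)=f_2(p)=-I(p)-K(p)$. The maximizers at $x$ are the minimizers of
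$f_1(p)-s\cdot p$ for $s=-2Ax$. Choose $M$ so that $(-M,M)^d$ contains these slopes
for all $x\in\conv G$. Build a cover and refine it once, so that its windows have
size $(\log\log N)^{O(1)}$. After this $O(N\log\log N)$ preprocessing, the locator,
with ties resolved as in Lemma~\ref{lmm:cover}, gives $D(x)$ in $O(\log N)$ time
at any real point $x\in\conv G$. The whole transform thus takes $O(N\log N)$
deterministic time for every quadratic form.

\section{Conclusion}
We have shown that, in fixed dimension and with exact arithmetic, the maximum
distance transform for any convex kernel takes $O(N\log\log N)$ deterministic
time and $O(N)$ expected time. The constants in our proofs are large and grow
quickly with $d$, so the axis-by-axis methods remain preferable for separable
kernels. We leave open whether a deterministic algorithm can reach $O(N)$ for all
convex kernels when $d\ge2$.

\end{document}
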